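# What Reduced Regularization Can and Cannot Accelerate in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias of a regularized MDP can be removed by lowering the temperature during optimization. Yang, Li, Xie and Zhang conjectured that no such schedule lets projected policy gradient with bounded steps beat the rate $1/T$. They also asked whether a schedule can improve the dependence on the horizon $H=1/(1-\gamma)$. We prove the conjecture and answer the question. With $S$ states and steps at most $\eta$, a single MDP forces order $SH^2/(\eta\varepsilon)$ iterations for every smooth, symmetric, strongly convex policy regularizer and every stable decreasing schedule, even one tuned to that MDP. This is no better than using no regularizer. In contrast, halving the temperature of a regularizer on the *state visitation distribution* saves a factor of $H$, up to logarithms, on the same class of MDPs.

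## 1 Introduction

Regularization is widely believed to make policy optimization faster. It smooths the Bellman operator [7], adds curvature to the objective, and keeps the policy random. It also moves the optimum, so its coefficient $\lambda$, the temperature, must eventually be small.

Yang, Li, Xie and Zhang [14] proposed AdaptReduce, which solves a sequence of regularized MDPs and halves $\lambda$ after each. With projected gradient ascent as the sub-solver it needs $O(1/\varepsilon)$ iterations, against their bound of $O(1/\varepsilon^2)$ for a fixed small temperature. They left three questions open:

1. Is $1/\varepsilon$ optimal over all decreasing schedules?
2. Can the dependence on $1/(1-\gamma)$ be reduced?
3. How does regularization affect exploration?

Unregularized projected gradient ascent is also known to have rate $O(1/\varepsilon)$ [13, 15]. A comparison of upper bounds therefore cannot tell us whether regularization helps. A hard instance for the unregularized method cannot tell us either, because a warm phase erases the initial policy and slow cooling can follow the regularized optimum. One needs an MDP that defeats every cooling speed at once.

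So does reducing the temperature accelerate projected gradient ascent? We show that it depends on what is regularized.

- **Regularizing the policy gives no worst-case acceleration.** We construct an MDP on which all the regularizers and schedules described in the abstract need order $SH^2/(\eta\varepsilon)$ iterations (Theorem 3.1). It has a uniform initial distribution, and every policy has mismatch coefficient at most 2. The bound is attained at $\lambda=0$. It implies the conjecture of [14] (Theorem 4.1).
- **Regularizing the visitation distribution does accelerate.** With the regularizer $\mathrm{KL}(\nu\|d^\pi)$, the halving scheme has leading term $\widetilde O(S\min\{HC,S\}/(\eta\varepsilon))$, where $C$ is the mismatch coefficient (Theorem 3.2). The gain comes from an exploration bonus.

| Regularizer and schedule | Iterations | Result |
|---|---|---|
| None | $O\big(SH^2/(\eta\varepsilon)\big)$ | Proposition 3.1 |
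| Policy regularizer, best decreasing schedule | $\Theta\big(SH^2/(\eta\varepsilon)\big)$ | Theorem 3.1 |
| Visitation regularizer, halving | $O\big(SH\log^2H/(\eta\varepsilon)\big)$ | Theorem 3.2 |

*Table 1: Worst-case iteration complexity as $\varepsilon\to0$, for steps at most $\eta\le1$, large $H$, $S\ge H^2$ and $C\le2$.*

### 1.1 Related Work

Agarwal et al. [1] proved an $O(1/\varepsilon^2)$ bound for projected policy gradient. Zhang et al. [15] and Xiao [13] improved it to $O(1/\varepsilon)$. Xiao's bound is $O(SAH^5C^2/\varepsilon)$ at the step $1/(2\gamma AH^3)$. Liu et al. [12] allowed any constant step and proved finite termination. Proposition 3.1 combines a state-wise improvement bound like theirs with the comparison to policy iteration of Bhandari and Russo [4].

Decreasing regularization gives linear rates when the steps grow without bound [10], but growing steps do so on their own [13]. The halving reduction was developed for convex optimization by Allen-Zhu and Hazan [2].

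Lower bounds are known for unregularized softmax policy gradient [11] and for natural policy gradient [3]. Our feeder states are modelled on the booster states of [11]. Keeping a cycle open by repeatedly improving its exits is an idea from the policy iteration lower bounds of Friedmann [6] and Fearnley [5]. Here that mechanism has to work for small gradient steps, and it has to start from whatever policy the warm phase produces.

Concave functions of the visitation distribution were used for exploration by Hazan et al. [8] and optimized by policy gradient in [15]. Our optimality certificate (13) is a state-level analogue of the log-barrier argument in [1].

## 2 Preliminaries and Notation

**Markov decision processes.** An MDP has $S$ states, $A\ge2$ actions, rewards in $[0,1]$ and discount $\gamma$. Put $H=1/(1-\gamma)$. The initial distribution $\nu$ is uniform throughout. A policy is $\varepsilon$-optimal if $V^*(\nu)-V^\pi(\nu)\le\varepsilon$. All gradients are exact.

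**Discounted state visitation.** Let $d^\pi=(1-\gamma)\nu(I-\gamma P^\pi)^{-1}$ and $C=\|d^{\pi^*}/\nu\|_\infty$. We call the row vector $f^\pi=SHd^\pi$ the *flux*. It satisfies
$$f^\pi=\mathbf 1+\gamma f^\pi P^\pi,\qquad f^\pi\ge1,\qquad \textstyle\sum_sf^\pi(s)=SH.$$
The performance difference lemma [9] states that $V^{\pi'}-V^\pi=(I-\gamma P^{\pi'})^{-1}\zeta$, where $\zeta(s)=\langle Q^\pi(s,\cdot),\pi'(\cdot|s)-\pi(\cdot|s)\rangle$.

**Regularized MDPs.** The value $V_\lambda^\pi$ uses the reward $r(s,a)-\lambda\Omega(\pi(\cdot|s))$, and $Q^\pi_\lambda=r+\gamma PV^\pi_\lambda$.

**Projected gradient ascent.** One step on $V^\pi_{\lambda_t}(\nu)$ is
$$\pi_{t+1}(\cdot|s)=\mathrm{Proj}\Big(\pi_t(\cdot|s)+\frac{\eta_tf^{\pi_t}(s)}{S}\big[Q^{\pi_t}_{\lambda_t}(s,\cdot)-\lambda_t\nabla\Omega(\pi_t(\cdot|s))\big]\Big),\tag{1}$$
where Proj is the Euclidean projection onto the simplex. Adding a constant to $\Omega$ or to all rewards does not change (1).

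## 3 Methodology

### 3.1 Convergence Analysis for Policy Regularizers

**Assumption 3.1.** $\Omega$ is invariant under permutations of the actions and has minimum 0. On the simplex it is $1$-strongly convex and $L$-smooth in the Euclidean norm.

Smoothness and strong convexity are also assumed in the analysis of (1) in [14]. The standard example is the sparse Tsallis regularizer $\frac12\|\pi\|_2^2-\frac1{2A}$.

**Theorem 3.1 (No schedule accelerates).** For every $L\ge1$ there are $c>0$ and $H_0$ with the following property. Let $H\ge H_0$, $S\ge H^2$, $A\ge2$ and $0<\varepsilon\le cH$. There is an MDP, with $\|d^\pi/\nu\|_\infty\le2$ for all $\pi$, on which the following holds.

Take any $\Omega$ satisfying Assumption 3.1, any nonincreasing $\lambda_t\ge0$, and any steps with
$$0\le\eta_t\le\frac{cS}{\varepsilon},\qquad \eta_t\lambda_t\le\frac{S}{2LH}.\tag{2}$$
Then (1), started from the uniform policy, satisfies
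$$V^*(\nu)-V^{\pi_T}(\nu)>\varepsilon\qquad\text{whenever}\qquad\sum_{t<T}\eta_t\le\frac{cSH^2}{\varepsilon}.$$

**Remark 3.1.** The MDP is chosen before the regularizer and both schedules, so adaptive and instance-tuned rules are covered. The second condition in (2) is what we mean by *stable*: a step does not overshoot the minimizer of the regularizer. The inverse-smoothness steps of [14] satisfy it.

**Proposition 3.1.** On every MDP, (1) with $\lambda_t=0$ and a constant step $\eta\le2S$ satisfies $\|V^*-V^{\pi_T}\|_\infty\le4SH^2/(\eta T)$.

Thus the best policy regularizer and schedule gain at most a constant factor in the worst case.

**Remark 3.2 (How the MDP works).** Its basic unit is a loop of two states, each of which can continue or exit. The loop pays well only when both continue.

A heavily visited router sends flux to the state with the better exit. That state learns to exit quickly, while the other learns to continue slowly. If the two exits keep overtaking each other, the loop never closes. The exits are fed by earlier loops, whose closing causes the overtaking, so the loops close one after another.

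Slow cooling is defeated by *thermometer* states, whose regularized value rises by order $H$ times the fall in temperature. This rise first drives short loops. They hold longer loops open until cooling has made those profitable in turn. The lag behind the regularized optimum therefore grows from one scale to the next.

### 3.2 AdaptReduce with a Visitation Regularizer

The construction exploits states that matter to the optimal policy but receive little flux. This suggests regularizing the flux itself. Define
$$F_\lambda(\pi)=V^\pi(\nu)-\lambda\,\mathrm{KL}(\nu\|d^\pi),\qquad \mathrm{KL}(\nu\|d^\pi)=\frac1S\sum_s\ln\frac{H}{f^\pi(s)}\in[0,\ln H].$$
By the chain rule, $\nabla F_\lambda(\pi)$ is the ordinary policy gradient for the reward $r(s,a)+\lambda/f^\pi(s)$, with the bonus held fixed.

> **Algorithm 1: AdaptReduce with the visitation regularizer**
>
> **Input:** any policy, a step bound $\eta$, and an accuracy $\varepsilon\le H$.
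>
> Set $\Lambda=2+\ln H$, $M=\min\{HC,2S\}$ and $\lambda_0=H$.
>
> **For** $k=0,1,\dots$:
> 1. Set $\eta_k=\min\{\eta,\ 1/(2SAH^4\lambda_k)\}$.
> 2. Take $\lceil8SM\Lambda/(\eta_k\lambda_k)\rceil$ projected gradient steps of size $\eta_k$ on $F_{\lambda_k}$.
> 3. If $\Lambda\lambda_k\le\varepsilon$, return the policy. Otherwise set $\lambda_{k+1}=\lambda_k/2$.

**Theorem 3.2 (Acceleration by exploration).** On every MDP, Algorithm 1 returns an $\varepsilon$-optimal policy after
$$O\Big(\frac{SM\Lambda^2}{\eta\varepsilon}+S^2AH^4M\Lambda\log\frac{H\Lambda}{\varepsilon}\Big)$$
steps. The same holds with $M$ replaced by any upper bound on it.

**Remark 3.3.** The first term dominates as $\varepsilon\to0$. For $C\le2$, it is smaller than the lower bound of Theorem 3.1 by a factor of order $H/\log^2H$. The choice $M=2S$ needs no knowledge of $C$, and its leading term depends on $H$ only logarithmically.

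## 4 On the Conjecture and the Primal-Dual View

Conjecture 4.1 of [14] asserts a lower bound of order $1/T$, up to logarithms, for (1) with bounded steps and temperatures decreasing to zero. The MDP must be allowed to depend on $T$, because on a fixed MDP the unregularized method terminates [12]. It is enough to vary the scale of the rewards, and no stability condition is needed.

**Theorem 4.1 (The conjecture holds).** Fix $\eta>0$, and let $L,c,H,S,A$ be as in Theorem 3.1. There are MDPs $\mathcal M_T$, differing only by an affine rescaling of the rewards, with the following property. For every $\Omega$ satisfying Assumption 3.1, all steps $\eta_t\le\eta$ and every nonincreasing $\lambda_t\to0$, iteration (1) on $\mathcal M_T$ from the uniform policy satisfies
$$V^*(\nu)-V^{\pi_T}(\nu)\ge\frac{cSH^2}{\eta T}\qquad\text{for all sufficiently large }T.$$

**Remark 4.1.** It was suggested in [14] that better schedules might be derived from the dual problem $\min_{\lambda\ge0}\max_\pi V^\pi_\lambda(\nu)$, with $\Omega$ shifted to be nonpositive. The derivative in $\lambda$ is then nonnegative, so dual gradient descent produces a nonincreasing schedule. Theorem 3.1 therefore covers it.

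**Remark 4.2.** For steps of order $1/(AH^3)$, our lower bound has order $SAH^5/\varepsilon$, which matches [13]. The bound in [14] has order $SAH^3\rho_\nu^2/\varepsilon$, where $\rho_\nu$ bounds the ratio of the optimal visitation distribution to that of any policy. There is no conflict. Contrary to a comment in [14], a uniform $\nu$ does not imply $\rho_\nu=1$, and in our MDP $\rho_\nu$ has order $H$.

## 5 Conclusion

Lowering the temperature of a smooth policy regularizer improves neither the accuracy dependence nor the horizon dependence of projected policy gradient in the worst case. The same reduction does improve the horizon dependence when the regularizer acts on state visitation.

Our lower bound does not cover schedules that raise the temperature again. Nor does it cover Shannon entropy, for which (1) is undefined on the boundary. Its constants are not optimized. We do not know whether Theorem 3.2 is tight.

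# Appendix

## A Proof of Section 3

### A.1 Proof of Theorem 3.1

Let $K$ be an integer that is sufficiently large in terms of $L$. Put
$$h=K^{10},\qquad H_0=K^{30},\qquad c=K^{-29}.$$
Throughout this proof, $O(\cdot)$ hides absolute constants only.

#### A.1.1 Construction

**Levels.** Choose the integer $m$ with $H/(2K^4)<h2^m\le H/K^4$. For $0\le i\le m$, *block* $i$ consists of the $3\cdot2^i$ multiples of $2^i$ in $(4^i,4^{i+1}]$. The *levels* are $0$, $1$ and the members of these blocks. For $k$ in block $i$, put
$$\delta_k=2^i,\qquad h_k=h\delta_k,\qquad N_k=\lceil(3/2)^{m-i}\rceil.$$
Also put $\delta_1=1$, $h_1=h$, $h_0=K^8$ and $N_0=N_1=\lceil(3/2)^m\rceil$.

The level preceding $k\ge1$ is $k-\delta_k$. Hence, for levels $k'<k$,
$$\sum_{\text{levels }j\in(k',k]}h_j=h(k-k').\tag{3}$$

The *taps* of a level $k\ge2$ are the numbers $n\delta_k$ for $0\le n\le R_k:=k/\delta_k-1$. They are levels, and there are at most $4\delta_k$ of them. Since $h_j\ge h\sqrt j/2$ for $j\ge1$,
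$$\sum_{n=1}^{R_k}1/h_{n\delta_k}\le8/h.\tag{4}$$

**States.** A *cell* has two loop states $u^0,u^1$, a router $v$, a base state $o$, and $2(K^4-1)$ feeders. A *component* has $N_k$ cells of each level $k$, together with as many sinks as it has cell states. It has at most $28\cdot2^m$ cells, and so at most $H$ states.

Each component carries an integer *threshold* $\ell\in[H/(64L),H/(32L)]$. A batch consists of one component for each threshold, and has at most $S/2$ states. We use as many batches as fit into $S/2$ states, so they occupy at least $S/4$ states. All remaining states are *thermometers*.

**Transitions.** We specify *weights*, meaning transition probabilities multiplied by $\gamma$, with three conventions:

- Weight sent to $u_j^0$ or $o_j$ is divided evenly among the level-$j$ cells of the same component.
- Weight sent to $z$ is divided evenly among the thermometers.
- Unassigned weight, up to the total $\gamma$, is divided evenly among the component's sinks.

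For $a\in\{0,1\}$, let $n_a$ be the member of $\{n-1,n\}$ with parity $a$. For each $n=1,\dots,R_k$, the *exit kernel* $X^a_k$ puts weight $2K/h_k$ on each of $u^0_{n_a\delta_k}$ and $o_{n_{1-a}\delta_k}$. Its total weight is at most $16K^{-9}$. For $k\le1$ set $X_k^a=0$.

Let $\bar X_k=(X_k^0+X_k^1)/2$ and $\beta=1-1/h_k$. A level-$k$ cell has the following weights.

| State | Action 1 | Every other action |
|---|---|---|
| $u^a$ | $\beta$ on $u^{1-a}$, $\frac1{2h_k}$ on $z$, and $\bar X_k/h_k$ | $X^a_k$ |
| $v$ | $K^{-2}$ on $u^1$, and $X^1_k$ | $K^{-2}$ on $u^0$, and $X^0_k$ |
| $o$ | $\bar X_k$ | $\bar X_k$ |
| feeder | $1/2$ on $v$ | $1/2$ on $v$ |

Each entry has total weight at most $1-1/(4h_k)\le\gamma$. Sinks and thermometers are absorbing.

**Rewards.** We first define normalized rewards $r$. Every action in a component earns $-\ell/H$, and action 1 at a loop state earns an additional $-K^2$. At a thermometer, action 1 earns $0$ and the others earn $-1/(8L)$.

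The actual rewards are $1+\varsigma r\in[0,1]$, where $\varsigma=K^5\varepsilon/H$. Running (1) on them is the same as running it on $r$ with steps $\varsigma\eta_t$ and temperatures $\lambda_t/\varsigma$. From now on, values and $\lambda_t$ refer to the normalized problem. The hypotheses give
$$\tau_t:=\frac{A-1}{A}\,\frac{\varsigma\eta_t}{S}\le\frac1H,\qquad\sigma_t:=\sum_{t'<t}\tau_{t'}\le\frac H{K^{24}}\quad(t\le T).$$
We must show that the normalized optimality gap exceeds $H/K^5$.

#### A.1.2 Flux and scalar dynamics

Within a cell, let $p^a$ be the probability of action 1 at $u^a$, and let $f^a$ be the flux there. Let $q^a$ be the probability that the router chooses side $a$. We always write $b=1-a$ and $Z=1-\beta^2p^0p^1$.

**Lemma A.1.** Under every policy,
$$f^a=x^a+\beta p^bf^b\quad\text{with}\quad K^2q^a\le x^a\le K^2q^a+2,\qquad f^a\le(K^2+4)/Z.\tag{5}$$
Routers have flux $K^4$, and every state has flux at most $2H$.

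*Proof.* Feeders have flux 1, which gives the router's flux. We show by downward induction on the level that each cell state receives flux at most 1 through exit kernels. This implies (5).

Suppose the claim holds for a cell. The total flux with which that cell uses its exit kernels is at most
$$K^4+2+\sum_af^a(1-\beta p^a)=K^4+2+x^0+x^1\le2K^4.$$
Block $i'$ has at most $6\cdot2^{i'}(3/2)^{m-i'}$ cells. Each of its kernels puts weight at most $4K/(h2^{i'})$ on any $u_j^0$ or $o_j$. Count levels 0 and 1 with block 0. Then a state in block $i$ receives from higher levels at most
$$\sum_{i'\ge i}48K^5h^{-1}(2/3)^{i'-i}\le1.$$

Since $Z\ge1/h_k\ge K^4/H$, cell states have flux at most $H$. The sinks of a component have equal flux and make up half of it, and no flux enters the component from outside. The thermometers have equal flux and make up at least half of all states. So both kinds have flux at most $2H$. ∎

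In particular, $\|d^\pi/\nu\|_\infty\le2$ for all $\pi$.

Call a policy *symmetric* if identical actions get equal probability, cells of the same level in a component agree, and all thermometers agree. Iteration (1) preserves symmetry. Sinks, feeders and base states therefore stay uniform and incur no regularization cost.

Put $\omega(p)=\Omega(p,\frac{1-p}{A-1},\dots,\frac{1-p}{A-1})$. This function is $1$-strongly convex, has minimum $0$ at $1/A$, and satisfies $\omega\le L$ and $|\omega'|\le L$. At each state, the probability $p$ of action 1 evolves by
$$p\leftarrow\mathrm{clip}_{[0,1]}(p+\tau_tf\,\Gamma),\qquad\Gamma=G-\lambda_t\omega'(p),$$
where $G$ is the $Q$-value of action 1 minus that of action 2. By (2) and Lemma A.1, the function $\tau_tf\lambda_t\omega'(\cdot)$ is $1$-Lipschitz.

#### A.1.3 The thermometers

The regularized value of a thermometer is
$$Y_t=-H\Big[\frac{1-p_t}{8L}+\lambda_t\omega(p_t)\Big]\le0.$$
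Its update is a projected ascent step on this concave function, with step at most the inverse smoothness. Lowering $\lambda_t$ also raises it. Hence $Y_t$ is nondecreasing.

For a threshold $\ell$, put $y_t=(Y_t+\ell)/2\le H$. If $y_t>0$, the bracket above is less than $1/(32L)$. Then $p_t>3/4$ and $\omega(p_t)\ge1/32$. Therefore
$$y_t>0\ \Longrightarrow\ \lambda_tL\le1.\tag{6}$$

Let $t_0$ be the first time up to $T$ with $y_t>0$. Call $\ell$ *good* if there is no such time, or if
$$2y_t+1\ge K^{23}(\sigma_t-\sigma_{t_0})\qquad\text{for all }t_0\le t\le T.\tag{7}$$

**Lemma A.2.** At least half of the thresholds are good.

*Proof.* We use the covering argument of Riesz's rising sun lemma. Take the largest bad $\ell$ and a time $t$ violating (7). Remove the integers in $[-Y_t,\ell]$. There are at most $2y_t+1<K^{23}(\sigma_t-\sigma_{t_0})$ of them. Every remaining bad threshold has its $t_0$ after $t$.

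Repeating this uses disjoint time intervals. So at most $K^{23}\sigma_T\le H/K$ thresholds are bad, out of at least $H/(64L)-1$. ∎

Fix a component with a good threshold.

#### A.1.4 Cell equations and the warm phase

Let $U=V^{\pi_t}_{\lambda_t}+\ell$. It equals $0$ at sinks and $2y$ at thermometers. For level $k$ define
$$e^a=U(u^a)-U(o),\qquad E_k=e^0,\qquad D_k=\tfrac12(X^0_kU-X_k^1U),\qquad g_k=y/h_k.$$
Write $D^a=(-1)^aD_k$. By the definition of the kernels, $D_0=D_1=0$ and
$$D_k=\frac K{h_k}\sum_{n=1}^{R_k}(-1)^{n-1}\big(E_{(n-1)\delta_k}-E_{n\delta_k}\big).\tag{8}$$

Since $U(o)=\bar X_kU$, the Bellman equation reads
$$e^a=(1-p^a)D^a+p^a(\beta e^b+g_k-K^2)-\lambda\omega(p^a),$$
and the gap at $u^a$ is $G^a=\beta e^b+g_k-K^2-D^a$. Solving the two linear equations gives
$$ZG^a=-(1+\beta)(1-\beta p^b)D^a+(1+\beta p^b)(g_k-K^2)-\beta\lambda\big[\omega(p^b)+\beta p^b\omega(p^a)\big]\tag{9}$$
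and
$$|e^a|\le|D_k|+\min\{h_k,2/Z\}\,\chi_k,\qquad\chi_k:=|g_k|+K^2+\lambda L.\tag{10}$$

We call a level:

- *open* if $\min(p^0,p^1)\le3/4$, which implies $Z\ge1/4$;
- *closing* if both probabilities are at least $1-K^{-2}$;
- *closed* if both equal 1.

Let $t_1$ be the first time with $y_t\ge K^{14}$, or $T$ if there is none.

**Lemma A.3.** For $t\le t_1$, every loop probability is at most $\frac12+O(1/K)$.

*Proof.* Whenever all levels are open, $|D_k|\le K^{-4}\chi_k$. Indeed, if this holds for the taps $j$ of $k$, then (10) gives $|E_j|\le9\chi_j$. By (4) and (8),
$$|D_k|\le\frac{18K}{h_k}\Big[|y|\big(K^{-8}+8/h\big)+4\delta_k(K^2+\lambda L)\Big]\le K^{-4}\chi_k.$$

Suppose that $y_t\le0$ and that all loop probabilities are at most $\bar p=\frac12+\frac1K$. By (9),
$$ZG^a\le2K^{-4}\chi_k-|g_k|-K^2\le2K^{-4}\lambda L.$$
Hence $G^a\le\lambda/K\le\lambda\omega'(\bar p)$. The map $p\mapsto p-\tau f\lambda\omega'(p)$ is nondecreasing, so the bound $p^a\le\bar p$ is preserved. This covers all times up to $t_0$, or all times if $t_0$ does not exist.

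For $t_0\le t<t_1$ we have $\chi_k=O(K^6)$. While all levels are open, (5) and (9) give $f^a|\Gamma^a|=O(K^8)$. By (7),
$$\sigma_{t_1}-\sigma_{t_0}\le(2K^{14}+1)K^{-23}+1/H=O(K^{-9}).$$
So each probability moves by $O(1/K)$, and all levels stay open. ∎

#### A.1.5 The loops close one at a time

Call the component *ordered with front $j$* if:

- the levels below $j$ are closed, and level $j$ is not;
- the levels above $j$ are open;
- $y\ge K^4h_j$.

By (6), we then have $\lambda L\le1$.

**Lemma A.4.** If the component is ordered with front $j$, then:

1. For $k\le j$, we have $g_k/2\le\Gamma^a\le3g_k/Z$.
2. For $k>j$, we have $|D_k|\le6Kg_k+1$.
3. For $k>j\ge1$, let $n=\lceil j/\delta_k\rceil$. Unless $j=n\delta_k$ and level $j$ is closing,
$$D_k=(-1)^{n-1}Kg_k+O\big((g_k+1)/K\big).$$

*Proof.* A closed level $i$ has $E_i=y-h_i\xi$, where $\xi=K^2+\lambda\omega(1)\le2K^2$. The $h_i$ are nondecreasing. So the terms of (8) with two closed taps contribute at most $2K^3h_j/h_k\le2g_k/K$ in absolute value.

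For $k\le j$ these are the only terms, and $g_k\ge K^4$. Then (9) gives $ZG^a=(1+\beta p^b)g_k+O(g_k/K)$, which proves part 1. Moreover, (10) gives $|E_j|\le2y$. If $j\ge1$ and level $j$ is not closing, then $Z\ge K^{-2}$, so $|E_j|=O(y/K^8)$.

We prove parts 2 and 3 by induction on $k$. For a tap $i>j$, part 2 and (10) give $|E_i|=O(Kg_i+K^2)$. By (4), all such taps together contribute $O((g_k+1)/K^7)$ to (8).

Two contributions remain, each with coefficient $K/h_k$. If $j\ge1$, the last closed tap appears once more, with sign $(-1)^{n-1}$ and value $y(1+O(K^{-2}))$. If the front is a tap, it appears at most twice. The bounds on $E_j$ now give both parts. ∎

For a time interval, define its *clock* $I=\sum_t\tau_ty_t$. One step contributes at most 1.

**Lemma A.5.** Suppose the component is ordered with front $j$ throughout $[t',t'')$. Then lower levels stay closed, and both probabilities of level $j$ are nondecreasing. Moreover:

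1. The clock of the interval is $O(h_j/K^2)$. The steps at which level $j$ is closing contribute $O(h_j/K^4)$.
2. If level $j$ is open at $t'$ and closed at $t''$, the clock is at least $c_0h_j/K^2$, for an absolute $c_0>0$.

*Proof.* The first assertions follow from Lemma A.4(1). That lemma also shows that in each step $p^a$ either reaches 1 or rises by at least $f^a\tau_ty_t/(2h_j)$.

By (5), $f^0+f^1\ge K^2$ and $f^a\ge K^2p^b/2$. So within clock $O(h_j/K^2)$, one probability reaches $1/2$, then the other reaches 1, and then the first reaches 1. Once the level is closing, both fluxes are at least $K^2/4$ and the remaining distances are at most $K^{-2}$. The last step of each stage adds at most $1\le h_j/K^8$. This proves part 1.

For part 2, one probability must cross $[3/4,7/8]$. Until it has done so, $Z\ge1/8$, and it rises by $O(K^2)\tau_ty_t/h_j$ per step. ∎

The next lemma is the main step.

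**Lemma A.6.** Suppose the component is ordered throughout $[t_1,t^*)$, where $t_1<t^*\le T$. Suppose also that during this interval the front advances one level at a time, and each level is open when it becomes the front. Then every level $k$ above the front at time $t^*-1$ is open at time $t^*$.

*Proof.* Write $g=g_k$, and call $s_t=\tau_tg\le K^{-10}$ the *length* of step $t$. Level $k$ is open before $t^*$, so its fluxes are $O(K^2)$. By (9) and Lemma A.4(2), both $\Gamma^a$ are negative when $g<1$. When $g\ge1$,
$$-O(K^2g)\le\Gamma^a\le O(Kg),\qquad\text{so each }p^a\text{ rises by at most }O(K^3s_t).\tag{11}$$

*Before the first epoch.* Let $t_2\ge t_1$ be the first time at which $g\ge1$ and the front is at least 1. Both conditions then persist. By Lemma A.5, the steps with front 0 have total length $O(h_0/(K^2h_k))=O(K^{-4})$. By Lemma A.3 and (11), both probabilities are at most $\frac12+O(1/K)$ up to time $t_2$. If there is no such time before $t^*$, the same bound holds at $t^*$ and we are done.

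*Epochs.* Epoch $n$ consists of the times in $[t_2,t^*)$ whose front $j$ satisfies $\lceil j/\delta_k\rceil=n$. By (3) and Lemma A.5, every epoch has length $O(K^{-2})$. Every epoch other than the first and the last has length at least $c_0K^{-2}$.

In epoch $n$, call the side $a\equiv n-1\pmod 2$ the *leader*, and call $b$ the *follower*. By Lemmas A.4(3) and A.5,
$$D^a=Kg\big(1+O(K^{-2})\big)$$
except on a final segment of length $O(K^{-4})$.

Outside that segment, the router's gap in favor of the leader is $2D^a+K^{-2}(e^a-e^b)$. By (10), this is at least $Kg+1$. The router has flux $K^4$. So after an initial segment of length $O(K^{-5})$, we have $q^a=1$ until the final segment. Call the steps between these two segments *regular*.

*Regular steps.* By (5), $f^a\ge K^2$ and $f^b\le2+p^af^a$. Put $\kappa=(1+\beta)D^a/Z\in[Kg,9Kg]$. Equation (9) gives
$$-\Gamma^a\ge\kappa(1-p^b)-O(g),\qquad\Gamma^b\le\kappa(1-p^a)+O(g).$$

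Assume for now that $p^b\le3/4$. The leader's decrease before clipping, $\theta=-\tau_tf^a\Gamma^a$, then satisfies
$$K^3s_t/5\le\theta=O(K^{-6}).\tag{12}$$
The follower's probability rises by at most
$$O(Ks_t)+\theta p^a\Big[\frac{1-p^a}{1-p^b}+O(1/K)\Big].$$

*A potential.* Define
$$\Psi=(1-p^b)^2-\varphi(p^a),\qquad\varphi(p)=p^2-\tfrac23p^3.$$
It is Lipschitz and nonincreasing in each probability. We bound its decrease during one epoch.

- In a regular step with $p^a\ge\theta$, the main terms cancel because $\varphi'(p)=2p(1-p)$. The loss is $O(Ks_t+\theta/K)$. These values of $\theta$ sum to at most 1.
- In a regular step with $p^a=0$, the loss is $O(Ks_t)$.
- At most one regular step has $0<p^a<\theta$. It loses $O(K^{-6})$.
- By (11), the two irregular segments lose $O(1/K)$.

The total loss is therefore $O(1/K)$. If an epoch starts with $\Psi\ge\frac1{12}-O(1/K)$, then $(1-p^b)^2\ge\Psi>\frac1{16}$ at its start and after each step. By induction on the steps, this justifies the assumption $p^b\le3/4$ and shows that level $k$ stays open.

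*The start of each epoch.* The first epoch has the required starting value, since $\Psi=\frac1{12}$ when both probabilities are $\frac12$.

At the end of the first epoch, its leader still has $p^a\le\frac12+O(1/K)$. If $p^b\le p^a$, the second epoch starts with $\Psi\ge\frac1{12}-O(1/K)$ for the same reason as the first. If $p^b>p^a$, exchanging the roles does not decrease $\Psi$, because $(1-p)^2+\varphi(p)$ has derivative $-2(1-p)^2\le0$.

Any later epoch follows one whose regular steps have length at least $c_0K^{-2}/2$. By (12), the previous leader reached 0, and by (11) it ended at $O(1/K)$. So the new epoch starts with $\Psi\ge\frac23-O(1/K)$. ∎

**Lemma A.7.** Every level in block $m$ is open at time $T$.

*Proof.* If $t_1=T$, use Lemma A.3. Otherwise the component is ordered with front 0 at time $t_1$. We extend the hypotheses of Lemma A.6 one step at a time, and show that the front stays at most $4^m$.

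Let $j$ be the front at time $t^*-1$. At time $t^*$, lower levels are closed by Lemma A.5, and higher levels are open by Lemma A.6. If level $j$ is not closed, the component is still ordered, because $y_t$ is nondecreasing.

Suppose that level $j$ is closed. By (3) and Lemma A.5(2), the clock $I$ of $[t_1,t^*)$ satisfies
$$c_0K^8j\le I\le H\sigma_T\le H^2/K^{24}.$$
Since $4^m>H^2/(4K^{28})$, this gives $j<4^m$. So the next level $j'$ is at most $4^m$.

It remains to check that $y_{t^*}\ge K^4h_{j'}$. For $j'=1$ this holds by the definition of $t_1$. Otherwise $j\ge\delta_{j'}^2$, and (7) gives
$$c_0K^8\delta_{j'}^2\le I\le y_{t^*}(\sigma_{t^*}-\sigma_{t_0})\le3y_{t^*}^2/K^{23}.$$
Hence $y_{t^*}\ge K^{14}\delta_{j'}=K^4h_{j'}$. ∎

#### A.1.6 The optimality gap

Now evaluate policies without regularization, again adding $\ell$ to all values. The shifted values are at most $\ell$, and they vanish at sinks.

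Consider a loop in block $m$ of a good component. Under $\pi_T$ it is open, so a trajectory started there spends at most 8 discounted steps in it. Each step sends weight $O(K^{-9})$ to non-sink states outside the loop. Its shifted value is therefore at most $\ell/8$.

Compare this with a policy that plays action 1 at the thermometers and in this loop, and exits in all other loops. That policy has shifted value
$$\ell/2-K^2h_k\ge\ell/2-H/K^2\ge3\ell/8.$$
The gap at both loop states is thus at least $\ell/4\ge H/(256L)$.

These states form at least a $K^{-4}/20$ fraction of their component. By Lemma A.2, good components occupy at least $S/8$ states. The average gap is therefore at least $H/(40960LK^4)>H/K^5$. Multiplying by $\varsigma$ proves Theorem 3.1. ∎

### A.2 Proof of Proposition 3.1

**Lemma A.8.** Let $w>0$ and $\pi^+=\mathrm{Proj}(\pi+wQ)$. Put $\zeta=\langle Q,\pi^+-\pi\rangle$ and $B=\max_aQ_a-\langle Q,\pi\rangle$. Then
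$$\zeta\ge\|\pi^+-\pi\|_2^2/w,\qquad\zeta\ge\alpha B-\alpha^2/w\quad\text{for all }\alpha\in[0,1].$$

*Proof.* The first inequality is the optimality condition of the projection. For the second, $\pi^+$ maximizes $\langle Q,p-\pi\rangle-\|p-\pi\|_2^2/(2w)$ over the simplex. Compare it with the mixture of $\pi$ and a greedy action that gives the latter weight $\alpha$. ∎

Let $e_t=V^*-V^{\pi_t}$. At each state, $w\ge\eta/S$ and $B(s)\ge e_t(s)-\gamma\|e_t\|_\infty$. Since $\zeta\ge0$, the performance difference lemma gives $V^{\pi_{t+1}}\ge V^{\pi_t}+\zeta$. Therefore
$$\|e_{t+1}\|_\infty\le(1-\alpha/H)\|e_t\|_\infty+\alpha^2S/\eta.$$

Take $\alpha=2H/(t+2H)$. Starting from $\|e_0\|_\infty\le H$ and using $\eta\le2S$, induction gives
$$\|e_t\|_\infty\le\frac{4SH^2}{\eta(t+2H)}.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Lemma A.9.** Suppose $\eta\lambda\le1/(2SAH^4)$. A projected gradient step of size $\eta$ does not decrease $F_\lambda$. If $V^*(\nu)-V^\pi(\nu)>2\lambda$, the step increases $F_\lambda$ by at least $\eta\lambda^2/(8SM)$.

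*Proof.* Let $f$, $f^+$ and $f^*$ be the fluxes of $\pi$, the next iterate $\pi^+$, and $\pi^*$. Apply Lemma A.8 at each state, with $w=\eta f(s)/S$ and the $Q$-function of $\pi$ for the reward $r+\lambda/f$. Put $W=\frac1S\sum_sf^+(s)\zeta(s)\ge0$.

*Ascent.* With $u=f^+/f$, the performance difference lemma gives
$$F_\lambda(\pi^+)-F_\lambda(\pi)=W-\frac\lambda S\sum_s(u-1-\ln u)\ge W-\frac\lambda S\|f^+-f\|_1^2.$$
Here we used $u-1-\ln u\le(f^+-f)^2/(ff^+)$ and $f,f^+\ge1$.

Next, $f^+-f=\gamma f^+(P^{\pi^+}-P^\pi)(I-\gamma P^\pi)^{-1}$. By Lemma A.8, Cauchy–Schwarz and $\sum_sf^+f\le S^2H^2$,
$$\|f^+-f\|_1^2\le AH^2\Big(\sum_sf^+\sqrt{\eta f\zeta/S}\Big)^2\le\eta S^2AH^4W.$$
So $F_\lambda$ increases by at least $W/2$.

*A certificate.* Apply the performance difference lemma to $\pi^*$, with the same modified reward. This gives
$$V^*(\nu)-V^\pi(\nu)\le\lambda+\frac1S\sum_s\frac{f^*(s)}{f(s)}\big(f(s)B(s)-\lambda\big).\tag{13}$$

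Suppose the left side exceeds $2\lambda$. Since $f^*/f\le HC$, we get $\frac1S\sum_s(fB-\lambda)_+>\lambda/(HC)$. In particular, some state has $fB>\lambda$. These two facts give
$$\frac1S\sum_s(fB-\lambda/2)_+\ge\lambda\max\Big\{\frac1{HC},\frac1{2S}\Big\}\ge\frac\lambda M.$$

*Progress.* Lemma A.8 with $\alpha=\eta\lambda/(2S)$ gives $f\zeta\ge\frac{\eta\lambda}{2S}(fB-\lambda/2)_+$. If $f^+\ge f/2$ at every state, then $W\ge\eta\lambda^2/(4SM)$.

Otherwise some state has $f-f^+>f^+\ge1$. Then $W\ge1/(\eta S^2AH^4)\ge2\lambda/S$, which is also at least $\eta\lambda^2/(4SM)$. ∎

*Proof of Theorem 3.2.* Let $\mathcal E_k=V^*(\nu)-F_{\lambda_k}(\pi)$ for the current policy $\pi$. It exceeds the optimality gap by an amount in $[0,\lambda_k\ln H]$.

We claim that $\mathcal E_k\le2\Lambda\lambda_k$ at the start of round $k$, and that $\mathcal E_k\le\Lambda\lambda_k$ at its end. The first bound holds for $k=0$.

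While $\mathcal E_k>\Lambda\lambda_k$, the optimality gap exceeds $2\lambda_k$. By Lemma A.9, each step then lowers $\mathcal E_k$ by at least $\eta_k\lambda_k^2/(8SM)$, and no step raises it. The prescribed number of steps therefore gives the second bound. Halving the temperature does not decrease $F_\lambda(\pi)$, which gives the first bound for the next round.

The returned policy is thus $\varepsilon$-optimal. There are $O(\log(H\Lambda/\varepsilon))$ rounds, and the last temperature exceeds $\varepsilon/(2\Lambda)$. Summing the round lengths, using
$$\frac1{\eta_k\lambda_k}\le\frac1{\eta\lambda_k}+2SAH^4,$$
gives the stated bound. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 4.1

For large $T$, let $\mathcal M_T$ be the MDP of Theorem 3.1 with $\varepsilon=cSH^2/(\eta T)$. It depends on $T$ only through the reward scale $\varsigma$, which tends to 0. The first condition in (2) holds once $T\ge H^2$. Since $\lambda_t\to0$, the second holds from some time $t^\circ$ that does not depend on $T$.

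The iterate $\pi_{t^\circ}$ is symmetric and depends continuously on $\varsigma$. At $\varsigma=0$ the rewards are constant, and the uniform policy is a fixed point of (1) for every step and temperature. So for large $T$, every loop probability of $\pi_{t^\circ}$ is at most $\frac12+\frac1K$.

Symmetry and this bound are the only properties of the initial policy used in Appendix A.1. We may therefore apply that proof from time $t^\circ$. Since $\sum_{t<T}\eta_t\le\eta T=cSH^2/\varepsilon$, it gives $V^*(\nu)-V^{\pi_T}(\nu)>\varepsilon$. ∎
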